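# THE PRICE OF ABSOLUTE ERROR IN POLICY EVALUATION WITH FUNCTION APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expected tabular temporal-difference (TD) updates were recently shown to descend the stationary-weighted absolute Bellman error, which yields guarantees on the absolute value error. We determine how far such guarantees extend to function approximation. We consider independent on-policy transitions, a bounded finite or linear class, and sample sizes that do not depend on the number of states. The best factor by which a learner's error can compete with that of the class is exactly $2/(1-\gamma)$. If the learner must return a member of the class, the worst-case factor is exactly $(3+\gamma)/(1-\gamma)$. No fixed number of successor samples per state improves either constant. We then show that these factors are out of reach for efficient learners that use $D$ linear features through statistical queries, as expected TD updates do. If the query budget is polynomial in $D$, the horizon, and $\log(1/\varepsilon)$, where $\varepsilon$ is the additive error, the best factor is $\sqrt D/(1-\gamma)$ up to a logarithm. A polynomial-time method attains this order. For a fixed discount, even a budget polynomial in $D$ and $1/\varepsilon$ forces a factor that grows as a power of $D$.

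## 1 INTRODUCTION

Policy evaluation asks for the value function $v_\pi$ of a fixed policy, and its error is usually measured in a squared or maximum norm. Anonymous (2026) showed that tabular TD is also closely tied to the norm

$$\|x\|=\sum_s d_\pi(s)|x(s)|,$$

where $d_\pi$ is the stationary distribution. Every nontrivial expected one-state update with step size in $(0,1]$ decreases this norm of the Bellman error. The same inequality bounds the absolute value error of sampled TD, at a sample cost at least proportional to the number of states. That paper leaves open whether this geometry survives function approximation, and suggests that it could lead to new algorithms.

With a function class $\mathcal F$, one wants a sample size independent of the number of states and a guarantee of the form

$$\|\hat v-v_\pi\|\le C\cdot\mathrm{opt}+\varepsilon,\qquad \mathrm{opt}=\min_{f\in\mathcal F}\|f-v_\pi\|. \tag{1}$$

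We call $C$ the approximation factor. For the weighted $\ell_2$ norm, linear TD has factor $(1-\gamma^2)^{-1/2}$, which is optimal up to constants (Tsitsiklis & Van Roy 1997; Mou et al. 2020). This factor is of order $\sqrt H$, where $H=1/(1-\gamma)$ is the horizon. It is attained efficiently and does not depend on the number of features.

In this paper, we show that absolute error costs a full factor of $H$, and that statistical-query learners with polynomial budgets also pay for the number of features. The results are as follows, with the models defined in Section 2.

| Learner | Best worst-case factor |
|---|---|
| Any output; sample size independent of the number of states | exactly $2/(1-\gamma)$ |
| The same, with output in $\mathcal F$ | exactly $(3+\gamma)/(1-\gamma)$ |
| $D$ features; query budget $\mathrm{poly}(D,H,\log(1/\varepsilon))$ | $H\sqrt D$, up to $O(\log(2DH))$ |
| $D$ features; query budget $\mathrm{poly}(D,1/\varepsilon)$; $\gamma$ fixed | at least $HD^{\eta}-2$ for infinitely many $D$, where $\eta>0$ depends on the polynomial |

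All four lower bounds use one four-state chain, in which rare rewards cancel the evidence that a feature is useful. Section 3 derives the first two rows from this chain. Section 4 combines it with a second cancellation, which statistical queries cannot detect, and shows that the two losses multiply. Section 5 gives the polynomial-time method.

## 2 BACKGROUND AND NOTATION

We consider a finite ergodic Markov reward process with transition matrix $P$, rewards in $[-1,1]$ with mean vector $r$, and discount $\gamma\in[0,1)$. Write

$$v_\pi=(I-\gamma P)^{-1}r,\qquad \delta_f=r+\gamma Pf-f,\qquad BE_1(f)=\|\delta_f\|,\qquad \kappa=\frac{1+\gamma}{1-\gamma}.$$

Thus $\kappa+1=2/(1-\gamma)$ and $2\kappa+1=(3+\gamma)/(1-\gamma)$. Let $\langle w,x\rangle=\sum_s d_\pi(s)w(s)x(s)$.

Stationarity gives $\|Px\|\le\|x\|$, the fact behind the tabular descent theorem. It implies

$$(1-\gamma)\|f-v_\pi\|\le BE_1(f)\le(1+\gamma)\|f-v_\pi\|, \tag{2}$$

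and, whenever $|w|\le1$ and $wx=|x|$ at every state,

$$\langle w,(I-\gamma P)x\rangle\ge(1-\gamma)\|x\|. \tag{3}$$

**Function classes.** The class $\mathcal F$ is known to the learner. It is either a finite set of functions bounded by $H$, or a linear class $\{\phi^\top\theta:\|\theta\|_2\le H\}$ with features $\phi(s)\in\mathbb R^D$ satisfying $\|\phi(s)\|_2\le1$. For $C\ge0$ and $\varepsilon\in(0,1]$, a learner *attains* $(C,\varepsilon)$ if (1) holds with probability at least $2/3$ on every instance. Learners may be randomized and may output any function unless we say otherwise.

**Sampling.** We use the sampling model of Anonymous (2026), with states drawn from $d_\pi$. A batch consists of a state $s\sim d_\pi$ and $m$ independent reward and successor pairs drawn at $s$. Batches are independent. Our upper bounds use $m=1$.

**Statistical queries.** A *query learner with budget $M$* knows the law of $(\phi(s),\phi(s'))$ under a stationary transition. It adaptively chooses at most $M$ functions $\chi$ with values in $[-1,1]$. For each, it receives $\mathbb E\,\chi(\phi(s),R,\phi(s'))$ up to an arbitrary error of at most $\varepsilon/M$. Its computation is unrestricted.

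This is the model of Kearns (1998), with the query count and precision combined in one parameter. Sample averages simulate such a learner using $\mathrm{poly}(M)/\varepsilon^2$ transitions. An expected update of linear TD or gradient TD consists of $O(D)$ suitably scaled queries.

## 3 THE EXACT APPROXIMATION FACTOR

We begin with the chain used in all our lower bounds. Its state is $(y,\xi)\in\{\pm1\}^2$, where $y$ is a label and $\xi=-1$ records that the label has just flipped. The next state is $(y\xi',\xi')$, where $\xi'$ is a fresh sign equal to $-1$ with probability $p\in(0,1)$. Call the kernel $Q$. In stationarity, $y$ is uniform and independent of $\xi$. Define

$$u=\frac{y\,\mathbb 1(\xi=-1)}{p},\qquad a=\frac{1+\gamma}{1-\gamma+2\gamma p},\qquad V=ay-u,\qquad g=y-u.$$

Since $Qy=(1-2p)y$ and $Qu=-y$,

$$(I-\gamma Q)(ay)=(1+\gamma)y,\qquad (I-\gamma Q)u=u+\gamma y,\qquad \mathbb E[u\mid y]=y. \tag{4}$$

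Therefore $V$ is the value function for the reward $g$, and $\mathbb E[g\mid y]=0$. The label says nothing about the mean reward, although it is a good predictor of the value when $\gamma$ is near one. Indeed, as $p\to0$,

$$\|V-ay\|=1,\qquad \|V\|\to\kappa+1,\qquad \|V+ay\|\to2\kappa+1. \tag{5}$$

**Theorem 1 (Lower Bound for Every Batch Size).** *Fix $\gamma$, a batch size $m$, and $C<2/(1-\gamma)$. There is an $\varepsilon>0$ such that any learner using $o(\sqrt N)$ batches on $N$ states fails to attain $(C,\varepsilon)$ for infinitely many $N$. This holds with $d_\pi$ uniform, both for a class $\{f,-f\}$ and for a linear class with one feature. If the learner must return a member of $\{f,-f\}$, the conclusion holds for every $C<(3+\gamma)/(1-\gamma)$.*

*Proof.* We first make the sign of the reward invisible within a batch, and then hide the chain in a large state space.

*Masking higher moments.* For a large integer $A$, solve the Vandermonde system

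$$\sum_{i=1}^m a_i(iA)^l=-1,\qquad l=3,\dots,m+2.$$

The solution is rational and satisfies $a_i=O_m(A^{-3})$. Put weight $1$ at the point $1$ and weight $|a_i|$ at $\operatorname{sign}(a_i)\,iA$, and normalize. The resulting random variable $Z$ satisfies

$$\mathbb EZ^l=0\ \text{ for odd } 3\le l\le m,\qquad \mathbb E|Z-1|=O_m(A^{-2}).$$

Append to the state a coordinate $z$, redrawn independently from this law at each step. Keep the name $Q$ for the kernel, and let $\nu$ be its stationary law. The reward $zg$ has value function

$$V_Z=(\mathbb EZ)V+(z-\mathbb EZ)g,$$

and $\|V_Z-V\|\to0$ as $A\to\infty$.

Let $\sigma$ be a uniform random sign and $c>0$ a small constant. Rewards take values $\pm1$, have mean $\sigma czg$, and are independent of the successor given the state. Take $f=cay$, or the feature $\phi=y$.

Given $y$, the successor labels in a batch are independent of $(\xi,z)$ and of the rewards. The rewards have conditional law

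$$\Pr(R_1,\dots,R_m\mid y)=\mathbb E\Big[\prod_{i=1}^m\frac{1+R_i\sigma cZg}{2}\Bigm|y\Big].$$

Every term that is odd in $\sigma$ contains $\mathbb E[Z^l]\,\mathbb E[g^l\mid y]$ for some odd $l\le m$, and so vanishes. Thus the joint law of the labels and rewards does not depend on $\sigma$.

*Hiding the other coordinates.* Take $p$ rational, and take $N$ such that $N\nu(x)$ is an integer for every type $x=(y,\xi,z)$. Fix $N/2$ states of each label. Assign types uniformly at random, consistently with the labels, so that $N\nu(x)$ states have type $x$. For states $s,s'$ of types $x,x'$, set

$$P(s,s')=\frac{Q(x,x')}{N\nu(x')}.$$

This matrix is doubly stochastic and satisfies $P^2>0$. The value function is $\sigma cV_Z$, so $\mathrm{opt}\le c\|V_Z-ay\|$.

With probability $1-o(1)$, no state appears twice in the data. Given this event and the sampled types, the sampled states are uniformly random distinct states with the appropriate labels. The laws of the data under the two signs are therefore within $o(1)$ in total variation.

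Now condition on $\sigma$, the data, the output $\hat v$, and the sampled types. The remaining types are uniformly assigned subject to their labels and counts. Any two of them are within $o(1)$ in total variation of independent draws from their laws $\nu(\cdot\mid y)$. The differences $|\hat v(s)-v_\pi(s)|-|\hat v(s)|$ are uniformly bounded. By Chebyshev's inequality, $\|\hat v-v_\pi\|-\Lambda_\sigma(\hat v)\to0$ in probability, where

$$\Lambda_\sigma(\hat v)=\frac1N\sum_s\mathbb E_\nu\big[\,|\hat v(s)-\sigma cV_Z|\bigm|y=y(s)\big].$$

The triangle inequality gives $\Lambda_++\Lambda_-\ge2c\|V_Z\|$. Hence, with probability at least $1/2-o(1)$, the error is at least $c\|V_Z\|-o(1)$. A learner restricted to $\{f,-f\}$ returns $-\sigma f$ with probability $1/2-o(1)$, and then has error $c\|V_Z+ay\|$.

By (5), we can choose $p$ small and then $A$ large so that the relevant error exceeds $Cc\|V_Z-ay\|$. Take $\varepsilon$ smaller than the gap. Some fixed sign and assignment then give failure probability above $1/3$. □

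By (2), an exact minimizer of $BE_1$ over $\mathcal F$ has factor $\kappa$. Theorem 1 therefore also shows that no fixed batch size allows $BE_1$ to be minimized to arbitrary accuracy from $o(\sqrt N)$ batches. For the squared Bellman error, two successors per state suffice (Baird 1995).

What can be estimated from single transitions is $\langle w,\delta_f\rangle$ for a fixed sign function $w$. These quantities have the form of the supporting affine models in Anonymous (2026). A suitable finite family of them attains both constants.

**Theorem 2 (Matching Upper Bounds).** *Let $\mathcal F$ be a finite class with at least two members, bounded by $H$.*

*(a) A learner with output in $\mathcal F$ attains $\big(\tfrac{3+\gamma}{1-\gamma},\varepsilon\big)$ from $O(H^4\varepsilon^{-2}\log|\mathcal F|)$ transitions.*

*(b) A learner with unrestricted output attains $\big(\tfrac2{1-\gamma},\varepsilon\big)$ from $O(H^6\varepsilon^{-4}\log|\mathcal F|)$ transitions.*

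*Proof.* Fix an even $T$. For $J=(f_1,\dots,f_T)\in\mathcal F^T$, rank the values $f_i(s)$ at each state, breaking ties by index. Let $w_{J,i}(s)$ be $+1$ for the upper half and $-1$ for the lower half, and let $h_J(s)$ be a median. Then

$$\sum_iw_{J,i}=0,\qquad w_{J,i}(f_i-h_J)=|f_i-h_J|.$$

Define $B(f)=\max_{J,i}|\langle w_{J,i},\delta_f\rangle|$. A best approximation $f^*$ satisfies $HB(f^*)\le\kappa\,\mathrm{opt}$ by (2). By (3),

$$(1-\gamma)\sum_i\|f_i-h_J\|\le\sum_i\langle w_{J,i},\delta_{h_J}-\delta_{f_i}\rangle=-\sum_i\langle w_{J,i},\delta_{f_i}\rangle\le\sum_iB(f_i). \tag{6}$$

Each $\langle w_{J,i},\delta_f\rangle$ and each $\|h_J-f\|$ is the mean of a function of one transition bounded by $3H$. By Hoeffding's inequality and a union bound, $O(H^4T\varepsilon^{-2}\log|\mathcal F|)$ transitions estimate every $HB(f)$ and every $\|h_J-f\|$ within $\varepsilon/8$, with probability at least $2/3$. We work on this event.

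For (a), take $T=2$ and let $\hat f$ minimize the estimated $B$. Then (6) gives

$$\|\hat f-f^*\|\le HB(\hat f)+HB(f^*)\le2\kappa\,\mathrm{opt}+\varepsilon.$$

Adding $\|f^*-v_\pi\|=\mathrm{opt}$ proves the claim.

For (b), take $T=2\lceil2H^2/\varepsilon^2\rceil$ and consider the matrix game with payoff

$$U(J,f)=\|h_J-f\|-HB(f).$$

Given a distribution $\lambda$ on $\mathcal F$, draw $J\sim\lambda^T$. At a state $s$, let $\Psi$ be the distribution function of $f(s)$ under $\lambda$, and let $\hat\Psi$ be its empirical version from $J$. For all $t\in[-H,H]$,

$$\Big|\mathbb E_\lambda|t-f(s)|-\frac1T\sum_i|t-f_i(s)|\Big|\le\int_{-H}^H|\Psi-\hat\Psi|.$$

The right side has mean at most $H/\sqrt T\le\varepsilon/2$. Taking $t=h_J(s)$, averaging over states, and using (6) gives $\mathbb E_J\mathbb E_{f\sim\lambda}U(J,f)\le\varepsilon/2$.

By the minimax theorem, some distribution on tuples has expected payoff at most $\varepsilon/2$ against every $f$. Solving the estimated game gives a distribution whose true expected payoff is at most $\varepsilon$ against every $f$. Let $\hat v$ be the average of $h_J$ under this distribution. By convexity,

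$$\|\hat v-f^*\|\le HB(f^*)+\varepsilon\le\kappa\,\mathrm{opt}+\varepsilon,$$

and the triangle inequality completes the proof. □

Applying Theorem 2 to a net of the parameter ball extends it to linear classes, with $\log|\mathcal F|$ replaced by $O(D\log(2H/\varepsilon))$. The factor $2H$ therefore needs only polynomially many samples. However, the learner computes exponentially many averages from them.

## 4 A LOWER BOUND FOR STATISTICAL-QUERY LEARNERS

We now show that polynomially many averages cannot give a dimension-free factor.

**Theorem 3 (Horizon and Dimension Multiply).** *Suppose a query learner with budget $M\ge2$ attains $(C,\varepsilon)$ for all linear classes with $D$ features.*

*(a) If $\varepsilon\le(60H\,2^D\log_2M)^{-1}$, then*

$$C\ge\frac{H\sqrt D}{54\log_2M}-2.$$

*(b) For every integer $q\ge1$, there are an $\eta>0$ and infinitely many $D$, depending only on $q$, such that $M\le D^q$ and $\varepsilon\le1/(6HD)$ imply*

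$$C\ge HD^\eta-2.$$

Part (a) has the right power of $D$, but uses an exponentially small $\varepsilon$. Part (b) applies at inverse-polynomial accuracy, with a small exponent.

We work on the cube $\{\pm1\}^\ell$ with the uniform measure. Write $x^S=\prod_{i\in S}x_i$, and call $\mathbb E[h(x)x^S]$ the Fourier coefficients of $h$. For $1\le j\le\ell$, let

$$F(x)=\sum_{|S|=j}x^S,\qquad D=\binom{\ell}{j}.$$

Bonami's inequality states that $\|h\|_4\le3^{j/2}\|h\|_2$ for polynomials of degree $j$ on the cube (O'Donnell 2014, Chapter 9). Together with Hölder's inequality $\|h\|_2^3\le\|h\|_1\|h\|_4^2$, it gives

$$\|F\|_1\ge3^{-j}\sqrt D. \tag{7}$$

The first lemma reduces the theorem to finding a function with nearly the same Fourier coefficients as $F$ and a much smaller $L_1$ norm.

**Lemma 1 (Reduction).** *Suppose $\|\tilde F\|_1\le W$ with $W\ge1$, and every Fourier coefficient of $F-\tilde F$ has magnitude at most $1/(5M^2)$. If $\varepsilon\le1/\big(3H(D+\|\tilde F\|_\infty)\big)$, then any query learner with budget $M$ that attains $(C,\varepsilon)$ for $D$ features has*

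$$C\ge\frac{H\|F\|_1}{W}-2.$$

*Proof.* Use the four-state chain with $p=(1-\gamma)/2$, so that $a=H$ and $|u|\le2H$. Append a coordinate $x\in\{\pm1\}^\ell$. Independently at each step, $x$ is redrawn uniformly with probability $\lambda>0$ and otherwise stays fixed. The product chain is ergodic. Take the unit-norm features

$$\phi(y,\xi,x)=D^{-1/2}\,(y\,x^S)_{|S|=j}.$$

Instances are indexed by $\sigma\in\{\pm1\}$ and $\omega\in\{\pm1\}^\ell$. Write $h_\omega(x)=h(\omega_1x_1,\dots,\omega_\ell x_\ell)$. Rewards take values $\pm1$, are independent of the successor given the state, and have mean

$$r=\sigma\varepsilon\big[(1+\gamma)yF_\omega-(u+\gamma y)\tilde F_\omega\big].$$

The condition on $\varepsilon$ ensures $|r|\le1$. By (4) and continuity, as $\lambda\to0$,

$$v_\pi\to\sigma\varepsilon\big(HyF_\omega-u\tilde F_\omega\big).$$

The first term belongs to the linear class, since its parameter has norm $\varepsilon HD\le1$. Because $\|u\|=1$,

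$$\mathrm{opt}\le\varepsilon W+o(1),\qquad\|v_\pi\|\ge\varepsilon\big(H\|F\|_1-W\big)-o(1). \tag{8}$$

Next consider a query. Since $R=\pm1$, we can write it as $\chi_0+R\chi_1$, where $\chi_0$ and $\chi_1$ depend only on the two feature vectors and $|\chi_1|\le1$. The coordinate $\xi$ is independent of $(y,x,y',x')$, so (4) gives

$$\mathbb E[R\mid y,x,y',x']=\sigma\varepsilon(1+\gamma)\,y\,(F-\tilde F)_\omega(x).$$

With $w(x)=\mathbb E[y\chi_1\mid x]$, the mean of the query thus differs from $\mathbb E\chi_0$ by

$$\sigma\varepsilon(1+\gamma)\,\mathbb E_x\big[w(x)(F-\tilde F)_\omega(x)\big].$$

As a function of $\omega$, the last expectation has Fourier coefficients equal to the products of those of $w$ and $F-\tilde F$. By Parseval's identity and $|w|\le1$, the difference has mean square at most $4\varepsilon^2/(25M^4)$ for uniform $\omega$. Its magnitude exceeds $\varepsilon/M$ with probability at most $4/(25M^2)$.

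Fix the learner's random choices, and answer every query by $\mathbb E\chi_0$. The resulting queries and output $\hat v$ do not depend on $(\sigma,\omega)$. With probability at least $21/25$ over $\omega$, all these answers are valid for both signs. The two signs give opposite value functions, so for at least one of them $\|\hat v-v_\pi\|\ge\|v_\pi\|$.

Consider the oracle that returns $\mathbb E\chi_0$ whenever this is valid. On some instance, the learner has error at least $\|v_\pi\|$ with probability at least $21/50>1/3$. Attaining $(C,\varepsilon)$ therefore requires $\|v_\pi\|\le C\,\mathrm{opt}+\varepsilon$ on that instance. Substituting (8) and letting $\lambda\to0$ gives $H\|F\|_1-W\le CW+1$, which proves the lemma. □

We construct $\tilde F$ as a signed mixture of product densities, following a device of Pisier (1980).

**Lemma 2 (Matching Fourier Coefficients).** *Let $k\ge j$ be an integer, $0<\beta\le1$, and $W\ge(k/\beta)^j/j!$. There is a function $\tilde F$ such that every Fourier coefficient of $F-\tilde F$ has magnitude at most $W\beta^{k+1}$, and*

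$$\|\tilde F\|_1\le W,\qquad\|\tilde F\|_\infty\le W(1+\beta)^\ell,\qquad\mathbb E|\tilde F|^K\le W^Ke^{K^2\beta^2\ell/2}\quad(K\ge1).$$

*Proof.* We use V. A. Markov's coefficient inequality in the following form (see Rivlin 1990). If a real polynomial of degree at most $k$ is bounded by $1$ on $[-1,1]$, its $j$th coefficient has magnitude at most $k^j/j!$. By rescaling and the Hahn–Banach theorem, there is a signed measure $\tau$ on $[-\beta,\beta]$, of total variation at most $W$, such that

$$\int\rho^i\,d\tau(\rho)=\mathbb 1(i=j),\qquad0\le i\le k.$$

Set $\tilde F(x)=\int\prod_{i=1}^\ell(1+\rho x_i)\,d\tau(\rho)$. Its Fourier coefficient at $S$ is $\int\rho^{|S|}d\tau$. This agrees with the coefficient of $F$ when $|S|\le k$, and has magnitude at most $W\beta^{k+1}$ otherwise.

Each product is nonnegative, has mean one, and is at most $(1+\beta)^\ell$. Its $K$th moment is at most $(\cosh K\beta)^\ell\le e^{K^2\beta^2\ell/2}$. The three norm bounds follow from Minkowski's inequality. □

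*Proof of Theorem 3.* For (a), take

$$j=1,\qquad\ell=D,\qquad\beta=\tfrac12,\qquad k=\lceil8\log_2M\rceil,\qquad W=2k\le18\log_2M.$$

Since $k\ge8$, the coefficient bound in Lemma 2 is $k2^{-k}\le\frac12 2^{-k/2}\le1/(5M^2)$. Also $D+\|\tilde F\|_\infty\le19\cdot2^D\log_2M$. Lemma 1 and (7) give the claim.

For (b), fix the constants

$$K=16q+16,\qquad\beta_0=6eK,\qquad L=\lceil e^{K^2\beta_0^2/2}\rceil.$$

For each $j\ge1$, take

$$\ell=Lj,\qquad k=Kj,\qquad\beta=\beta_0/\sqrt L\le L^{-1/4},\qquad W=(\sqrt L/6)^j.$$

Then $L^j\le D\le(eL)^j\le L^{2j}$ and $1\le W\le\sqrt D$. The inequality $j!\ge(j/e)^j$ shows that Lemma 2 applies. Its coefficient bound is at most

$$\sqrt D\,L^{-Kj/4}\le D^{1/2-K/8}.$$

Now clip $\tilde F$ to $[-D,D]$. This does not increase its $L_1$ norm, and changes each Fourier coefficient by at most

$$\mathbb E\big[|\tilde F|\,\mathbb 1(|\tilde F|>D)\big]\le D^{1-K}W^Ke^{K^2\beta_0^2j/2}\le D^{2-K/2}.$$

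The two coefficient errors sum to at most $2D^{-2q-1}\le1/(5M^2)$. Lemma 1 applies to the clipped function whenever $\varepsilon\le1/(6HD)$. By (7),

$$\frac{\|F\|_1}{W}\ge\frac{(\sqrt L/3)^j}{(\sqrt L/6)^j}=2^j\ge D^\eta,\qquad\eta=\frac{\ln2}{\ln(eL)}.$$

This proves (b). □

## 5 A NEARLY MATCHING POLYNOMIAL-TIME METHOD

The order $H\sqrt D$ is attainable. The method combines TD equations in which the usual feature vector is replaced by a transformed and clipped one.

**Theorem 4 (Polynomial-Time Upper Bound).** *For linear classes with $D$ features, there is an algorithm that attains $(1+7\kappa\sqrt D,\varepsilon)$ using $\widetilde O(D^3H^4/\varepsilon^2)$ transitions and $\mathrm{poly}(D,H,1/\varepsilon)$ arithmetic operations. Its output is linear in the features. It can also be run as a query learner with budget $O\big(DH^2+D^2\log(2DH/\varepsilon)\big)$.*

The algorithm and proof are given in Appendix A.

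To compare the bounds, consider a learner whose budget is polynomial in $D$, $H$, and $\log(1/\varepsilon)$, and whose factor is valid for every $\varepsilon$. Take $\varepsilon=c_0\,4^{-D}H^{-2}$, where $c_0>0$ is small enough for that polynomial. Theorem 3(a) then applies with $\log M=O(\log(2DH))$. Thus Theorem 4 is optimal among these learners up to that logarithm.

## 6 RELATED WORKS

Anonymous (2026) proves the tabular descent theorem and its finite-sample consequences. We take from it the error criterion, the sampling model, inequality (2), and the affine models of $BE_1$. Patterson et al. (2023) give saddle-point methods for the absolute Bellman error. De Farias & Van Roy (2003) bound a weighted $\ell_1$ error by $2/(1-\gamma)$ times the best *maximum-norm* approximation error, using a known model. Our guarantee has the absolute error on both sides and uses only sampled transitions.

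Optimal approximation factors have been studied in other norms. Mou et al. (2020) prove matching bounds, up to constants, for projected equations in Hilbert space. Amortila et al. (2023) treat off-policy linear estimation in weighted $\ell_2$ and maximum norms. Van der Laan et al. (2026) select among candidate value functions with $\ell_2$ guarantees. Hiding state information in a large space follows the birthday argument of Mou et al., and is related to the aliasing examples of Sutton & Barto (2018, Section 11.6). Masking moments with a small amount of mass is familiar from distribution testing (Raskhodnikova et al. 2009). To our knowledge, neither the exact factors nor the query lower bounds were previously known for absolute value error.

The closest results outside reinforcement learning concern density estimation in total variation. Yatracos (1985) obtains factor $3$, and Chan et al. (2014) prove a lower bound of $2$. Bousquet et al. (2019) show that $3$ is optimal for selection and that $2$ is attainable with unrestricted output. Our constants reduce to these at $\gamma=0$. Theorem 2 adapts their sign tests and minimax argument to the Bellman equation. Theorem 1 shows that the resulting loss of $\kappa$ is unavoidable.

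The Fourier method for statistical queries is due to Blum et al. (1994). Approximation barriers for such algorithms are known for halfspaces (Daniely 2016) and, through moment matching, for robust estimation (Diakonikolas et al. 2017). Lemma 2 is a version of Pisier's construction for bounding the Rademacher projection. Lemma 1 turns it into a learning lower bound and multiplies that bound by the horizon. The $\sqrt D$ in Theorem 4 reflects the projection bound of Kadec & Snobar (1971). Its algorithm combines (3) with a determinant argument in the style of Khachiyan (1996) and a semidefinite relaxation in the style of Nesterov (1998).

## 7 DISCUSSION

The inequality behind tabular descent remains useful under function approximation, where it gives the best possible approximation factor for absolute error. That factor is linear in the horizon. Query learners with polynomial budgets lose a further power of the dimension. Consequently, no method using polynomially many feature-based expected updates at polynomial precision can have a dimension-free guarantee of the form (1), whatever its objective or trust region. Linear TD has such a guarantee in the weighted $\ell_2$ norm.

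These are worst-case results for independent transitions, and the hard chains may mix slowly. Access to trajectories changes the problem. Theorem 3 does not cover algorithms that use individual samples in ways that statistical queries cannot simulate. Two quantitative questions remain open: the logarithmic gap between Theorems 3(a) and 4, and the best exponent of $D$ when the budget may be polynomial in $1/\varepsilon$.

## REFERENCES

Amortila, P., Jiang, N., & Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*. arXiv:2307.13332.

Anonymous (2026). Tabular TD descends the absolute Bellman error. arXiv:2612.31756.

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., & Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

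Bousquet, O., Kane, D., & Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*. arXiv:1902.05876.

Chan, S.-O., Diakonikolas, I., Servedio, R., & Sun, X. (2014). Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.

De Farias, D. P., & Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6).

Diakonikolas, I., Kane, D., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Kadec, M. I., & Snobar, M. G. (1971). Some functionals over a compact Minkowski space. *Mathematical Notes*, 10.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6).

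Khachiyan, L. (1996). Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21(2).

Mou, W., Pananjady, A., & Wainwright, M. J. (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Patterson, A., Liao, V., & White, M. (2023). Robust losses for learning value functions. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 45(5).

Pisier, G. (1980). Sur les espaces de Banach K-convexes. *Séminaire d'Analyse Fonctionnelle 1979–1980*, École Polytechnique.

Raskhodnikova, S., Ron, D., Shpilka, A., & Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3).

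Rivlin, T. J. (1990). *Chebyshev Polynomials* (2nd ed.). Wiley.

Sutton, R. S., & Barto, A. G. (2018). *Reinforcement Learning: An Introduction* (2nd ed.). MIT Press.

Tsitsiklis, J. N., & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5).

van der Laan, L., Syrgkanis, V., & Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2).

## APPENDIX

## A PROOF OF THEOREM 4

### A.1 Notation and concentration

Let $\zeta=\varepsilon/(21H^2\sqrt D)$, and let $f^*=\phi^\top\theta^*$ be a best approximation in the class. For a $D\times D$ matrix $X$, define

$$w_X(s)=\frac{X\phi(s)}{\max\{1,\|X\phi(s)\|_2\}},$$

$$A_X=\mathbb E\big[w_X(s)(\phi(s)-\gamma\phi(s'))^\top\big],\qquad b_X=\mathbb E[w_X(s)R].$$

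Since $\|w_X(s)\|_2\le1$, inequality (2) gives

$$\|b_X-A_X\theta^*\|_2=\|\mathbb E[w_X\delta_{f^*}]\|_2\le(1+\gamma)\,\mathrm{opt}. \tag{A.1}$$

Hats denote averages over $n=O(D^2\zeta^{-2}\log(1/\zeta))$ transitions. With probability at least $2/3$, the following hold for all $X$ with Frobenius norm $\|X\|_F\le1/\zeta$:

1. Both $\hat{\mathbb E}\|X\phi(s)\|_2$ and $\hat{\mathbb E}\|X\phi(s')\|_2$ are within $1$ of $\mathbb E\|X\phi(s)\|_2$.
2. $\|\hat b_X-b_X\|_2\le\zeta$ and $\|(\hat A_X-A_X)\theta^*\|_2\le H\zeta$.

To see this, note that the two averages in item 1 have the same mean by stationarity, and their summands are bounded by $1/\zeta$. In item 2, the summands have norm at most $1$ and $2H$, respectively. The maps $X\mapsto\|X\phi\|_2$ and $X\mapsto w_X$ are $1$-Lipschitz. It therefore suffices to apply Hoeffding's inequality on a $(\zeta/10)$-net of matrices and a $(1/2)$-net of unit directions. Together these nets have size $\exp(O(D^2\log(1/\zeta)))$. We work on this event.

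### A.2 The algorithm

Maintain a nonnegative quadratic function $\mathcal L(\theta)$, and write $\theta^\top G\theta$ for its quadratic part. Start with $\mathcal L(\theta)=\zeta^2\|\theta\|_2^2$, and repeat these steps.

1. Maximize $\hat{\mathbb E}\sqrt{\phi(s)^\top Y\phi(s)}$ over $Y\succeq0$ with $\operatorname{tr}(GY)\le1$, to additive accuracy $1$. This is a semidefinite program. Set $X=Y^{1/2}$.
2. If $\hat{\mathbb E}\|X\phi(s)\|_2\le5H\sqrt D$, return $\phi^\top\hat\theta$, where $\hat\theta$ minimizes $\mathcal L$ over $\mathbb R^D$.
3. Otherwise replace $\mathcal L$ by

$$\frac{D}{D+1}\mathcal L(\theta)+\frac1{D+1}\Big(\|\hat A_X\theta-\hat b_X\|_2^2+\zeta^2\|\theta\|_2^2\Big).$$

Throughout, $\zeta^2I\preceq G\preceq5I$. Every feasible $Y$ thus has $\|Y^{1/2}\|_F\le1/\zeta$, so the bounds of Section A.1 apply.

### A.3 Termination

In a round that does not stop, the inequality $w_X^\top X\phi(s)\ge\|X\phi(s)\|_2-1$ gives

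$$\begin{aligned}\operatorname{tr}(\hat A_XX^\top)&\ge\hat{\mathbb E}\|X\phi(s)\|_2-1-\gamma\,\hat{\mathbb E}\|X\phi(s')\|_2\\&\ge(1-\gamma)\,\hat{\mathbb E}\|X\phi(s)\|_2-3\ \ge\ 2\sqrt D.\end{aligned}$$

This is a vector form of (3). Since $\|XG^{1/2}\|_F^2=\operatorname{tr}(GY)\le1$, the Cauchy–Schwarz inequality yields

$$\operatorname{tr}(G^{-1}\hat A_X^\top\hat A_X)\ge4D.$$

For positive semidefinite $S$, we have $\det(I+S)\ge1+\operatorname{tr}S$. The update therefore multiplies $\det G$ by at least

$$\Big(\frac D{D+1}\Big)^D\Big(1+\frac{4D}{D}\Big)\ge\frac5e.$$

Because $\zeta^{2D}\le\det G\le5^D$, the algorithm stops after $O(D\log(1/\zeta))$ rounds.

### A.4 Accuracy

At termination, $Y=\theta\theta^\top$ is feasible whenever $\theta^\top G\theta=1$. The stopping rule and Section A.1 then give $\|\phi^\top\theta\|\le5H\sqrt D+2$. By homogeneity,

$$\|\phi^\top\theta\|\le7H\sqrt D\,\sqrt{\theta^\top G\theta}\qquad\text{for all }\theta. \tag{A.2}$$

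Since $\hat\theta$ minimizes the nonnegative quadratic $\mathcal L$,

$$(\hat\theta-\theta^*)^\top G(\hat\theta-\theta^*)=\mathcal L(\theta^*)-\mathcal L(\hat\theta)\le\mathcal L(\theta^*).$$

The squared residuals in $\mathcal L$ have total weight at most one, and $\|\theta^*\|_2\le H$. By (A.1) and the concentration bounds,

$$\sqrt{\mathcal L(\theta^*)}\le(1+\gamma)\,\mathrm{opt}+3H\zeta.$$

Combining this with (A.2) and the triangle inequality gives

$$\|\phi^\top\hat\theta-v_\pi\|\le(1+7\kappa\sqrt D)\,\mathrm{opt}+21H^2\sqrt D\,\zeta=(1+7\kappa\sqrt D)\,\mathrm{opt}+\varepsilon.$$

Finally, rewards enter only through the vectors $\hat b_X$. A query learner can draw the feature pairs from their known law, and obtain each $\hat b_X$ from $D$ queries of tolerance $\zeta/\sqrt D=\varepsilon/(21DH^2)$. There are $O(D^2\log(1/\zeta))$ queries in total, which gives the stated budget. □
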